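# Infinitely divisible limits for the random intersection of two graphs

Claude

*Autonomous unpublished manuscript*

Tests of association such as Knox's count the edges common to two graphs on the same $n$ vertices, and refer the count to its distribution when one graph is relabelled at random. This paper determines the possible limit laws of the count, assuming that no single vertex has an appreciable effect on it. For arbitrary graphs, if the variance tends to infinity, the limits of the standardized count are exactly the infinitely divisible laws with mean 0 and variance at most 1. They are given explicitly by the degrees and the spectral decompositions of the graphs. If the maximum degrees are at most $(1-\alpha)n$ for a fixed $\alpha>0$, the limits under arbitrary centring and divergent scaling are exactly the infinitely divisible laws. If the maximum degrees are $o(n)$, the only further limits, up to location and scale, are the edge counts of graphex random graphs. The proofs rest on a finite sample approximation, obtained from an exchangeable pair, in which the linear part of the statistic need be neither dominant nor close to normal.

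## 1. Introduction

Suppose that two simple graphs $G$ and $H$ on $[n]:=\{1,\dots,n\}$, with adjacency matrices $a$ and $b$, record which pairs of $n\ge4$ individuals are close in each of two respects. The tests of Knox (1964) and Friedman & Rafsky (1983), and the 0–1 case of that of Mantel (1967), measure association by the number of edges that the graphs share. The null distribution is that of

$$W:=\sum_{i\ne j}a_{ij}b_{\pi(i)\pi(j)},\tag{1.1}$$

with $\pi$ a uniform random permutation. Thus $W$ is twice the number of edges in the random intersection of the two graphs, an object studied since Barton & David (1966).

Let $d_i$ and $e_k$ be the degrees in $G$ and $H$, and let a bar denote an average over $[n]$. Put $a_i^*:=(d_i-\bar d)/(n-2)$, $\tilde a_{ii}:=0$ and

$$\tilde a_{ij}:=a_{ij}-a^*_i-a^*_j-\frac{\bar d}{n-1}\quad(i\ne j),\qquad r_i:=\sum_j\tilde a_{ij}^2 .$$

The rows of $\tilde a$ sum to zero. Define $\tilde b$ and $r'_k$ from $H$ in the same way. The decomposition of Barbour & Eagleson (1986) is $W-\mathbb EW=V+\Delta$, where

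$$V:=\sum_if(i,\pi(i)),\quad f(i,k):=\frac{2(d_i-\bar d)(e_k-\bar e)}{n-2},\quad\Delta:=\sum_{i\ne j}\tilde a_{ij}\tilde b_{\pi(i)\pi(j)} .$$

The two parts are uncorrelated, and $\sigma^2:=\operatorname{Var}W=\sigma_1^2+\sigma_2^2$, with

$$\sigma_1^2:=\operatorname{Var}V=\frac1{n-1}\sum_{i,k}f(i,k)^2,\qquad\sigma_2^2:=\operatorname{Var}\Delta=\frac{2n}{n-3}\,\bar r\,\bar r'.\tag{1.2}$$

Earlier work gives conditions under which $W$ has a limit of some chosen type. Daniels (1944) treated asymptotic normality. Zhao *et al.* (1997) and Barbour & Chen (2005) proved Berry–Esseen bounds. The latter bound has the order of the Lyapounov ratio of $V$ plus $\sigma_2/\sigma_1$, and so requires $V$ to be both dominant and nearly normal. Barbour & Chen emphasize that sparse graphs are what is met in practice, and point out that a bound of Barbour & Eagleson (1986) gives normality in cases that projection cannot reach. Poisson approximation is treated in Barbour & Eagleson (1983), and limits of chi-squared type in Shi, Drton & Han (2022). The recent papers of Liu, Shao & Xu (2026) and Zou *et al.* (2026) concern moderate deviations and tail inequalities.

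Here we ask which limit laws can occur at all. Some restriction is needed, since, if $H$ is a star, $W$ essentially reports the degree of one random vertex of $G$, and any law can result. We use the analogue of the classical condition of uniform asymptotic negligibility. Let $(I,J)$ be a uniform pair of distinct indices, independent of $\pi$, and let $\pi':=\pi\circ(I\,J)$. For a statistic $X=X(\pi)$, write $X':=X(\pi')$. Call a sequence $X_n$ *infinitesimal* if, for every $\eta>0$,

$$\max_i\mathbb P\big[|X_n-X_n'|>\eta\mid I=i\big]+\max_k\mathbb P\big[|X_n-X_n'|>\eta\mid\pi(I)=k\big]\to0.\tag{1.3}$$

In words, making any given vertex of either graph change places with a random vertex hardly alters $X_n$.

Theorems 5.3 and 5.4 identify the limit laws of infinitesimal sequences $X_n=(W_n-m_n)/s_n$, with $s_n>0$, in three settings.

**(A)** For arbitrary graphs, with $m_n=\mathbb EW_n$ and $s_n=\sigma_n\to\infty$, the limits are exactly the infinitely divisible laws with mean 0 and variance at most 1.

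**(B)** For graphs with maximum degrees at most $(1-\alpha)n$, where $0<\alpha<1$ is fixed, with any $m_n$ and any $s_n\to\infty$, the limits are exactly the infinitely divisible laws.

**(C)** For graphs with maximum degrees $o(n)$, with no condition on $m_n$ or $s_n$, the limits are exactly the infinitely divisible laws and, up to location and scale, the laws of graphex counts.

A *graphex count* is the number of edges, assumed a.s. finite, in a random graph of the following kind. The points $x,y$ of a Poisson process are joined independently with probabilities $p(x,y)$. Each point $x$ also receives a Poisson number of pendant edges, with mean depending on $x$, and a Poisson number of isolated edges is added.

So, once the scale diverges, $W$ obeys Khintchine's theorem for sums of independent random variables, although it is quadratic in the permutation matrix. The hypotheses cannot simply be omitted. If each graph is a clique on $\lfloor\sqrt n\rfloor$ vertices, with the other vertices isolated, then $W/2$ converges to $\binom N2$, with $N$ Poisson. This law charges 0 and 1 but not 2, and so is not infinitely divisible. An example at the end of the paper shows that (B) is false without the degree condition.

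In case (A), the limit can be computed. Let $u_p$ and $u'_q$ be orthonormal eigenvectors of $\tilde a$ and $\tilde b$, spanning the vectors with zero sum, with eigenvalues $\lambda_p$ and $\lambda_q'$. Put

$$\kappa_{pq}:=\frac{\lambda_p\lambda'_q}{n-1},\qquad w_{pq}:=\frac{2\,(u_p\cdot d)(u'_q\cdot e)}{(n-2)\sqrt{n-1}},$$

$$\Psi(t):=\prod_{p,q}(1-2\mathrm it\kappa_{pq})^{-1/2}\exp\Big\{-\frac{\mathrm it^3w_{pq}^2\kappa_{pq}}{1-2\mathrm it\kappa_{pq}}\Big\}.\tag{1.4}$$

Then, for each $t$,

$$\mathbb Ee^{\mathrm it(W-\mathbb EW)/\sigma}-\Psi(t/\sigma)\exp\Big\{\frac1n\sum_{i,k}\big(e^{\mathrm itf(i,k)/\sigma}-1\big)\Big\}\to0.\tag{1.5}$$

The finite sample version is expressed in terms of

$$\varepsilon:=\frac{1+\rho}{\sigma^2},\qquad\rho:=\frac1n\Big(\bar r'\max_ir_i+\bar r\max_kr'_k\Big),\tag{1.6}$$

where $\rho$ measures the largest contribution of one vertex to $\sigma_2^2$. Theorem 3.2 shows that $W$ is within $C\sigma\varepsilon^{1/32}$, in Wasserstein distance, of a linear permutation statistic plus an *independent* Gaussian quadratic polynomial. Under the degree condition in (B), $\varepsilon\to0$ whenever both mean degrees tend to infinity, however uneven the degrees are. Theorem 3.3 removes $\rho$ by conditioning on a few vertices, and needs only that $\sigma$ be large. We do not claim that the exponent is optimal; where normal approximation is appropriate, the bounds cited above are typically sharper.

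The reason that graphs behave so well is the identity $a_{ij}^2=a_{ij}$, which ties $r_i$ to $d_i$. Informally, a rare event $\{\pi(i)=k\}$ that could disturb $\Delta$ by an amount $s$ would shift $V$ by an amount of order $s^2$. When $s$ is large, such an event cannot be seen on the scale $s$.

The nearest classification results known to us concern forms $\sum a_{ij}X_iX_j$ in independent variables, so that the second graph is in effect replaced by a matrix of rank one. Bhattacharya *et al.* (2022) found all the limits when $a$ is an adjacency matrix and the $X_i$ have a fixed centred law. Herry, Malicet & Poly (2024) treated general polynomials in variables with a fixed law. Bhattacharya, Mukherjee & Mukherjee (2021) considered sparse Bernoulli variables when the mean is bounded, and their limits correspond to the graphex counts in (C). These results do not cover permutations, or the regime in which the scale diverges while Poisson jumps survive.

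We use the exchangeable pair of Barbour & Chen (2005), together with a coupling of the kind used by Bolthausen (1984), to derive a differential equation for a characteristic function. This form of Stein's method is due to Tikhomirov (1980); see Götze & Tikhomirov (1999) for Gaussian approximation of quadratic forms in independent variables.

**Example:** Barbour & Chen propose $W$ for comparing two clusterings, each graph being a union of cliques. Suppose that each clustering has two clusters of equal size, together with about $\sqrt{\lambda n}$ outliers left as singletons. Then $f\sim n/2$ on about $\lambda n$ pairs $(i,k)$, and there is one eigenvalue $\kappa_{pq}\sim n/4$, for which $w_{pq}=0$. All other contributions are negligible, and (1.5) gives

$$4(W-\mathbb EW)/n\ \to\ 2(N-\lambda)+\chi^2_1-1$$

in distribution, where $N$ is Poisson with mean $\lambda$ and independent of $\chi_1^2$. A vanishing proportion of outliers thus changes the null distribution to first order.

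## 2. General arrays

Call the elements $x=(i,k)$ of $[n]^2$ *cells*, and let $\mu$ give mass $1/n$ to each. Write $x\in\pi$ if $\pi(i)=k$. Two cells *clash* if they share a row or a column. An *array* is a symmetric function $g$ on pairs of cells that vanishes on clashing pairs. Set

$$N_2(g)^2:=\iint g^2\,d\mu\,d\mu,\qquad N_4(g)^4:=\iint g^4\,d\mu\,d\mu+\int\Big(\int g(x,y)^2\mu(dy)\Big)^2\mu(dx).$$

Let $\mathcal M$ be the space of $n\times n$ matrices with zero row and column sums, with the entrywise inner product and norm $|\cdot|$. On its complexification, $\langle\cdot,\cdot\rangle$ is extended bilinearly and $|\cdot|$ is the Hermitian norm. Define $\xi\in\mathcal M$, and a symmetric operator $\Gamma$ on $\mathcal M$, by

$$\xi(x):=\sqrt{n-1}\,\big(\mathbf 1\{x\in\pi\}-1/n\big),\qquad\langle z,\Gamma z'\rangle:=\frac1{n-1}\sum_{x,y}z(x)g(x,y)z'(y).$$

A linear statistic $\sum_{x\in\pi}h(x)$ equals its mean plus $\langle w,\xi\rangle$, where $\sqrt{n-1}\,w$ is the projection of $h$ on $\mathcal M$. Also

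$$\sum_{x,y\in\pi}g(x,y)=\text{constant}+2\sum_{x\in\pi}\int g(x,y)\,\mu(dy)+\langle\xi,\Gamma\xi\rangle.\tag{2.1}$$

Write $K:=\pi(I)$, $L:=\pi(J)$ and $\delta:=\xi-\xi'$. The matrix $\delta/\sqrt{n-1}$ equals $1$ at $(I,K)$ and $(J,L)$, equals $-1$ at $(I,L)$ and $(J,K)$, and is zero elsewhere. Since $\mathbb E(\delta\mid\pi)=2\xi/(n-1)$, exchangeability gives

$$\mathbb E\langle\xi,U(\pi)\rangle=\tfrac{n-1}4\,\mathbb E\langle\delta,U(\pi)-U(\pi')\rangle\tag{2.2}$$

for any matrix-valued $U$. This and a direct calculation give

$$\mathbb E\langle z,\xi\rangle^2=\tfrac{n-1}4\,\mathbb E\langle z,\delta\rangle^2=|z|^2,\qquad z\in\mathcal M.\tag{2.3}$$

We need a permutation close to $\pi$ that is independent of $\delta$. Start with a uniform permutation $\pi^\circ$ and two uniform pairs $(I,J)$, $(K,L)$ of distinct indices, all three independent. Interchange at most two values of $\pi^\circ$ to obtain $\pi_1$ with $\pi_1(I)=K$. Then interchange at most two values of $\pi_1$ to obtain $\pi$ with $\pi(J)=L$. Given $(I,J,K,L)$, the result is uniform subject to these two constraints, so $(\pi,I,J)$ has the required law. Each of the pairs $(\pi^\circ,\pi_1)$ and $(\pi_1,\pi)$, conditioned on its members being different, has the law of $(\pi,\pi')$.

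A superscript $\circ$ denotes evaluation at $\pi^\circ$, and $\delta_1,\delta_2$ are the increments of $\xi$ in the two steps. With $\bar\xi:=(\xi+\xi')/2$, we have

$$\bar\xi-\xi^\circ=\delta_1+\delta_2-\delta/2.\tag{2.4}$$

It is convenient to write $\|Y\|_p:=(n\,\mathbb E|Y|^p)^{1/p}$. These norms satisfy Hölder's inequality.

**Lemma 2.1:** *If $T$ is $\sum_{x\in\pi}h(x)$ minus its mean, then, for a universal constant $C$,*

$$\mathbb ET^2\le C\int h^2d\mu,\qquad\mathbb ET^4\le C\Big\{\Big(\int h^2d\mu\Big)^2+\int h^4d\mu\Big\}.$$

**Proof:** The first bound follows from (2.3). By (2.2) and exchangeability,

$$\mathbb ET^4=\tfrac{n-1}4\mathbb E\{(T-T')(T^3-T'^3)\}\le\tfrac{3(n-1)}4\mathbb E\{(T-T')^2T^2\}.$$

Now $T^2\le2(T^\circ)^2+2(T-T^\circ)^2$, where $T^\circ$ is independent of $T-T'$ and $\|T-T^\circ\|_4\le2\|T-T'\|_4$. Hence $\mathbb ET^4\le6(\mathbb ET^2)^2+C\|T-T'\|_4^4$. Finally, $T-T'$ is a signed sum of the values of $h$ at four cells, each uniformly distributed. ∎

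**Lemma 2.2:** *With universal constants, and for $\delta_*\in\{\delta,\delta_1,\delta_2\}$,*

$$\|\Gamma\delta\|_2=\|\langle\delta,\Gamma\xi^\circ\rangle\|_2\le CN_2(g),\qquad\|\Gamma\delta\|_4\le\|\langle\delta,\Gamma\xi^\circ\rangle\|_4\le CN_4(g),$$

$$\|\langle\delta,\Gamma\delta_*\rangle\|_2\le C\min\{N_2(g),N_4(g)\},\qquad\operatorname{Var}\langle\xi,\Gamma\xi\rangle\le CN_2(g)^2 .$$

**Proof:** Given $\delta$, the variable $\langle\delta,\Gamma\xi^\circ\rangle$ has second moment $|\Gamma\delta|^2$. It is a signed sum of four centred linear statistics of $\pi^\circ$, with $h=g(x,\cdot)$ and $x$ one of the cells of $\delta$. The first line therefore follows from Lemma 2.1 and Jensen's inequality.

Next, $\langle\delta,\Gamma\delta_*\rangle$ is a signed sum of at most 16 terms $g(x,y)$. The construction is invariant under relabelling rows and columns, so each pair $(x,y)$, conditioned not to clash, is uniform among such pairs. Hence $\|\langle\delta,\Gamma\delta_*\rangle\|_2\le Cn^{-1/2}N_2(g)$. This suffices, because $N_2(g)\le n^{1/4}N_4(g)$ by the Cauchy–Schwarz inequality.

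Finally, the spectral gap of random transpositions (Diaconis & Shahshahani 1981) gives $\operatorname{Var}Q\le\frac{n-1}4\mathbb E(Q-Q')^2$ for every statistic $Q$. For $Q=\langle\xi,\Gamma\xi\rangle$, we have $Q-Q'=2\langle\delta,\Gamma\bar\xi\rangle$, and (2.4) completes the proof. ∎

For the rest of this section, suppose that

$$N_2(g)\le C_0,\qquad N_4(g)\le C_0\vartheta,\qquad0<\vartheta\le1,\tag{2.5}$$

and allow constants to depend on $C_0$. Let $Z$ be a standard Gaussian element of $\mathcal M$, independent of $\pi$. Take $w^0,y\in\mathcal M$ such that $w^0$ and $w^1:=\Gamma y$ have norms at most $C_0$. Fix a real $t$, put $\tau:=1+|t|$, and define

$$Y(z):=\langle w^1,z\rangle+\langle z,\Gamma z\rangle,\qquad S(z):=t\langle w^0,z\rangle+uY(z),$$

$$\varphi(u):=\mathbb Ee^{\mathrm iS(\xi)},\qquad\gamma(u):=\mathbb Ee^{\mathrm iS(Z)} .$$

The functions $\varphi$ and $\gamma$ need not be close, since $\langle w^0,\xi\rangle$ may be far from normal. They nevertheless satisfy almost the same differential equation.

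**Lemma 2.3:** *For $|u|\le|t|$,*

$$|\varphi'(u)-\varphi(u)\gamma'(u)/\gamma(u)|\le C\vartheta\,\tau^{3/2}(\tau+|y|).$$

**Proof:** Let $R:=(\mathrm{Id}-2\mathrm iu\Gamma)^{-1}$, which has operator norm at most 1, and put

$$B:=\Gamma R=\Gamma+2\mathrm iu\Gamma R\Gamma,\quad\ell:=tw^0+uw^1,\quad m:=\mathrm iR\ell,\quad v(z):=B(z+m+y).$$

Since $\nabla S(z)=\ell+2u\Gamma z$, we have $z-\mathrm i\nabla S(z)=R^{-1}(z-m)$, and hence

$$\langle v(z),z-\mathrm i\nabla S(z)\rangle=Y(z)-Y(m).$$

Gaussian integration by parts now gives $\gamma'(u)=\mathrm i\{Y(m)+\operatorname{tr}B\}\gamma(u)$. With $F:=e^{\mathrm iS(\xi)}$, the quantity to be bounded is thus the modulus of

$$\mathbb E\{\langle\xi,v(\xi)\rangle F\}-\mathbb E\big\{(\operatorname{tr}B+\mathrm i\langle v(\xi),\nabla S(\xi)\rangle)F\big\}.\tag{2.6}$$

Write

$$D:=S(\xi)-S(\xi')=\langle\delta,\nabla S(\bar\xi)\rangle,\quad D^\circ:=\langle\delta,\nabla S(\xi^\circ)\rangle,\quad U:=\langle\delta,v(\xi^\circ)\rangle.$$

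By (2.2) and exchangeability, the first term in (2.6) is

$$\tfrac{n-1}4\,\mathbb E\big\{\big(\langle\delta,B\delta\rangle+\langle\delta,v(\bar\xi)\rangle(1-e^{-\mathrm iD})\big)F\big\}.$$

By (2.3) and the independence of $\delta$ and $\pi^\circ$, the second is

$$\tfrac{n-1}4\,\mathbb E\big\{(\langle\delta,B\delta\rangle+\mathrm iUD^\circ)F^\circ\big\}.$$

So (2.6) equals $\frac{n-1}4\mathbb E(T_1+\dots+T_5)$, where

$$\begin{aligned}
T_1&:=\langle\delta,B\delta\rangle(F-F^\circ),&T_2&:=\langle\delta,B(\bar\xi-\xi^\circ)\rangle(1-e^{-\mathrm iD})F,\\
T_3&:=U(e^{-\mathrm iD^\circ}-e^{-\mathrm iD})F,&T_4&:=U(1-e^{-\mathrm iD^\circ}-\mathrm iD^\circ)F,\\
T_5&:=\mathrm iUD^\circ(F-F^\circ).
\end{aligned}$$

Split $D^\circ$ into $D_1:=\langle\delta,\ell\rangle$ and $D_2:=2u\langle\delta,\Gamma\xi^\circ\rangle$. Lemma 2.2, (2.3) and (2.4) give

$$\|D_1\|_2+\|D_2\|_2+\|D\|_2\le C\tau,\qquad\|D_2\|_4+\|D-D^\circ\|_2\le C\tau\vartheta,$$

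$$\|\langle\delta,B\delta_*\rangle\|_2\le\|\langle\delta,\Gamma\delta_*\rangle\|_2+2\tau\|\Gamma\delta\|_4^2\le C\tau\vartheta .$$

The coupling gives $\|F-F^\circ\|_2\le2\|D\|_2\le C\tau$. Since $|F-F^\circ|\le2$, it follows that $\|F-F^\circ\|_4\le C\tau^{1/2}$. Finally, $|B\delta|\le|\Gamma\delta|$, so that, with $\beta:=C(\tau+|y|)$,

$$\mathbb E(|U|^2\mid\delta)\le\beta^2|\Gamma\delta|^2,\qquad\|U\|_2\le C\beta .$$

The Cauchy–Schwarz inequality now bounds $\|T_1\|_1+\|T_2\|_1$ by $C\tau^2\vartheta$, and $\|T_3\|_1$ by $C\beta\tau\vartheta$. For the last two terms, use $|1-e^{-\mathrm ix}-\mathrm ix|\le|x|^{3/2}$, and condition on $\delta$ wherever $D_1$ appears. Hölder's inequality then gives

$$\|T_4\|_1\le C\beta\|\Gamma\delta\|_4\|D_1\|_2^{3/2}+C\|U\|_2\|D_2\|_4\|D_2\|_2^{1/2},$$

$$\|T_5\|_1\le\big(\beta\|\Gamma\delta\|_4\|D_1\|_2+\|U\|_2\|D_2\|_4\big)\|F-F^\circ\|_4 .$$

Both are at most $C\beta\tau^{3/2}\vartheta$. ∎

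Let $\kappa_p$ be the eigenvalues of $\Gamma$, and let a subscript $p$ denote a coordinate in a corresponding orthonormal basis.

**Theorem 2.4:** *Assume (2.5), let $|w|\le C_0$, and put $X:=\langle w,\xi\rangle+\langle\xi,\Gamma\xi\rangle$.*

*(i) If $\Psi$ is formed from the $\kappa_p$ and $w_p$ as in (1.4), then*

$$|\mathbb Ee^{\mathrm itX}-\Psi(t)\,\mathbb Ee^{\mathrm it\langle w,\xi\rangle}|\le C\vartheta e^{Ct^2}.$$

*(ii) Let $w^0$ be the projection of $w$ on the eigenvectors with $|\kappa_p|\le\vartheta^{1/2}$, and put*

$$X^*:=\langle w^0,\xi\rangle+\langle w-w^0,Z\rangle+\langle Z,\Gamma Z\rangle .$$

*Then the $L^1$ Wasserstein distance between the laws satisfies $d_W(X,X^*)\le C\vartheta^{1/8}$.*

**Proof:** Integrating $(\varphi/\gamma)'$ from 0 to $t$, we obtain

$$\Big|\varphi(t)-\varphi(0)\frac{\gamma(t)}{\gamma(0)}\Big|\le C\vartheta|t|\tau^{3/2}(\tau+|y|)\sup_{|u|\le|t|}\Big|\frac{\gamma(t)}{\gamma(u)}\Big|,\tag{2.7}$$

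where

$$\gamma(u)=\prod_p(1-2\mathrm iu\kappa_p)^{-1/2}\exp\Big\{-\frac{(tw^0_p+uw_p^1)^2}{2(1-2\mathrm iu\kappa_p)}\Big\}.$$

For (i), take $w^0=w$ and $y=0$. Then $\gamma(t)/\gamma(0)=\Psi(t)$, and the supremum is at most $e^{t^2|w|^2/2}$.

For (ii), put $\theta:=\vartheta^{1/2}$, and choose $y$ with $\Gamma y=w-w^0$ and $|y|\le C_0/\theta$. Since $w^0_pw^1_p=0$ for all $p$, we have

$$\gamma(u)=\gamma(0)\,\gamma_1(u)\,e^{O(|t|^3\theta)}\quad(|u|\le|t|),\qquad\gamma_1(u):=\mathbb Ee^{\mathrm iuY(Z)},$$

and $|\gamma_1(u)|$ is non-increasing in $|u|$. If $\tau^3\theta\le1$, it follows from (2.7) that

$$|\mathbb Ee^{\mathrm itX}-\mathbb Ee^{\mathrm itX^*}|\le C\theta|t|\tau^2.\tag{2.8}$$

Both variables have mean $\operatorname{tr}\Gamma$ and bounded variance. The left side of (2.8) is therefore always at most $C|t|/\tau$, so (2.8) holds for all $t$.

Centre the two variables, add an independent $N(0,h^2)$ variable to each, with $h\le1$, and let $\chi$ be the difference of the resulting distribution functions. By (2.8) and Plancherel's identity, $\int\chi^2\le C\theta^2h^{-5}$. By Chebyshev's inequality, $\int_{|x|>1/h}|\chi|\le Ch$. Hence

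$$d_W(X,X^*)\le2h+\int|\chi|\le C(h+\theta h^{-3}),$$

and we take $h=\theta^{1/4}$. ∎

## 3. Graph statistics

We now return to (1.1). For $i\ne j$, put

$$R_{ij}:=\sum_{h\ne i,j}(\tilde a_{ih}-\tilde a_{jh})^2,$$

and define $R'_{kl}$ similarly from $H$. The numbers being squared sum to zero, so $R_{ij}$ is also the sum of the squared deviations of the $a_{ih}-a_{jh}$, $h\neq i,j$, from their mean. Expanding the square gives

$$R_{ij}\le2(r_i+r_j),\qquad\sum_{j:j\ne i}R_{ij}=(n-2)r_i+n\bar r.\tag{3.1}$$

The next lemma contains what we need to know about 0–1 matrices.

**Lemma 3.1:** *(i) For every graph, $\sum_i(r_i-\bar r)^2\le C\sum_i(d_i-\bar d)^2$, with $C$ universal.*

*(ii) Suppose that $\max_id_i\le(1-\alpha)n$ and $n\ge n_0(\alpha)$. Then, for each $i$, at least $cn$ indices $j$ satisfy $R_{ij}\ge cd_i$, where $c=c(\alpha)>0$.*

**Proof:** Put $A_0:=\bar d/(n-1)$ and $x_{ij}:=a_{ij}-A_0$. Then

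$$r_i=\sum_{j\ne i}x_{ij}^2-\sum_{j\ne i}(a_i^*+a_j^*)(x_{ij}+\tilde a_{ij}).$$

Because $a_{ij}^2=a_{ij}$, the first sum is $(1-2A_0)(d_i-\bar d)$ plus a quantity not depending on $i$. The entries of $x$ and $\tilde a$ are bounded, so the second sum has modulus at most $C(n|a_i^*|+\sum_j|a_j^*|)$. Squaring and summing over $i$ proves (i).

For (ii), let $N_{ij}$ be the number of $h\ne i,j$ with $a_{ih}-a_{jh}=1$. At least $\alpha n-2$ of these differences are at most 0, so $R_{ij}\ge N_{ij}(\alpha n-2)/(n-2)$. Furthermore, $N_{ij}\le d_i$ and

$$\sum_{j:j\ne i}N_{ij}=\sum_ha_{ih}(n-1-d_h)\ge(\alpha n-1)d_i .$$

Hence, for large $n$, at least $\alpha n/4$ indices $j$ have $N_{ij}\ge\alpha d_i/4$. ∎

Consider the array $\tilde g((i,k),(j,l)):=\tilde a_{ij}\tilde b_{kl}$. Its operator is $\Gamma z=\tilde az\tilde b/(n-1)$, and

$$W-\mathbb EW=\langle w,\xi\rangle+\langle\xi,\Gamma\xi\rangle,\qquad w=f/\sqrt{n-1},\qquad|w|=\sigma_1 .$$

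The eigenvalues of $\Gamma$ and the coordinates of $w$ are the $\kappa_{pq}$ and $w_{pq}$ of (1.4). Since $\tilde g$ is bounded,

$$N_2(\tilde g)^2=\bar r\bar r'\le\sigma^2,\qquad N_4(\tilde g)^4\le C\sigma^2+n^{-3}\sum_ir_i^2\sum_kr_k'^2.\tag{3.2}$$

By Lemma 3.1(i) and (1.2),

$$n^{-3}\sum_i(r_i-\bar r)^2\sum_k(r_k'-\bar r')^2\le C\sigma_1^2.\tag{3.3}$$

The last term in (3.2) exceeds the left side of (3.3) by at most

$$n^{-2}\Big(\bar r^2\sum_kr_k'^2+\bar r'^2\sum_ir_i^2\Big)\le\rho\,\bar r\bar r'.$$

Therefore

$$N_4(\tilde g)^4\le C\sigma^2(1+\rho)=C\sigma^4\varepsilon.\tag{3.4}$$

Applying Theorem 2.4 to $\tilde g/\sigma$ and $w/\sigma$, with $\vartheta=\varepsilon^{1/4}$, gives the following result.

**Theorem 3.2:** *For any two graphs with $\varepsilon\le1$,*

$$|\mathbb Ee^{\mathrm it(W-\mathbb EW)}-\Psi(t)\,\mathbb Ee^{\mathrm itV}|\le C\varepsilon^{1/4}e^{C\sigma^2t^2}.$$

*Furthermore, let $\mathcal A:=\{(p,q):|\kappa_{pq}|>\sigma\varepsilon^{1/8}\}$ and $\xi_{pq}:=\sqrt{n-1}\sum_iu_p(i)u'_q(\pi(i))$, and put*

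$$W^*:=\mathbb EW+\sum_{(p,q)\notin\mathcal A}w_{pq}\xi_{pq}+\sum_{(p,q)\in\mathcal A}w_{pq}Z_{pq}+\sum_{p,q}\kappa_{pq}Z_{pq}^2,$$

*where the $Z_{pq}$ are independent standard normals, independent of $\pi$. Then $d_W(W,W^*)\le C\sigma\varepsilon^{1/32}$. The constants are universal.*

**Remark:** Directly from its definition, $r_i\le C\max_jd_j$. If both maximum degrees are at most $(1-\alpha)n$ and $n$ is large, Lemma 3.1(ii) and (3.1) give $\bar r\ge c\bar d$ and $\bar r'\ge c\bar e$. In that case

$$\varepsilon\le C(\alpha)\Big\{\frac1{\bar d\bar e}+\frac{\max_id_i}{n\bar d}+\frac{\max_ke_k}{n\bar e}\Big\}.$$

Conditioning gives a bound in which the graphs enter only through $\sigma$.

**Theorem 3.3:** *Let $n\ge8$, $\sigma\ge1$ and $1\le m\le n/2$. After interchanging $G$ and $H$ if necessary, let $\mathcal S$ consist of $m$ vertices with the largest $r_i$. Then there is a law $\nu^*$, depending on $\pi|_{\mathcal S}$, such that*

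$$\mathbb E\,d_W\big(\mathcal L(W\mid\pi|_{\mathcal S}),\nu^*\big)\le C\sigma(\sigma^{-2}+m^{-1})^{1/32},$$

*with $C$ universal. Here $\nu^*$ is the law of a linear permutation statistic plus an independent Gaussian polynomial of degree at most two.*

**Proof:** We may suppose that either $\sum_kr_k'^2\le2n\bar r'^2$, or else both this inequality and its analogue for $G$ fail. In the first case, use $\sum_{i\notin\mathcal S}r_i^2\le(n\bar r)^2/m$. In the second, $\sum_i r_i^2\le2\sum_i(r_i-\bar r)^2$, and likewise for $H$, so (3.3) applies. Either way,

$$n^{-3}\sum_{i\notin\mathcal S}r_i^2\sum_kr_k'^2\le C\sigma^4\vartheta^4,\qquad\vartheta^4:=\max(\sigma^{-2},m^{-1}).$$

Given $\pi|_{\mathcal S}$, the rest of $\pi$ is a uniform bijection between two sets of size $n-m\ge n/2$. By (2.1), $W$ is then a constant plus $\langle w,\xi\rangle+\langle\xi,\Gamma\xi\rangle$, for some new $w$, where $\Gamma$ belongs to the restriction $g$ of $\tilde g$ to the remaining cells. We have $N_2(g)\le C\sigma$ and $N_4(g)\le C\sigma\vartheta$. By Lemma 2.2,

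$$|w|^2\le2\operatorname{Var}(W\mid\pi|_{\mathcal S})+C\sigma^2,$$

so that $\mathbb E|w|\le C\sigma$. Divide by $\sigma+|w|$, apply Theorem 2.4(ii), and take expectations. ∎

## 4. Infinitesimal statistics

From now on, $n\to\infty$, and dependence on $n$ is usually suppressed. Infinitely divisible limits for linear permutation statistics go back to Kolchin & Chistyakov (1973). We prove the form that we need.

**Lemma 4.1:** *Suppose that $h\in\mathcal M$, that $\int h^2d\mu$ is bounded, and that $T:=\sum_{x\in\pi}h(x)$ is infinitesimal. Then the row and column averages of $|h|$ tend to zero uniformly, and, for each $t$,*

$$\mathbb Ee^{\mathrm itT}-\exp\int(e^{\mathrm ith}-1)\,d\mu\to0.$$

*In particular, every subsequential limit of $T$ is infinitely divisible.*

**Proof:** Let $D:=T-T'=h(I,K)+h(J,L)-h(I,L)-h(J,K)$. Given $I=i$, the two terms in row $J$ tend to zero in $L^2$. So $h(i,K)-h(i,L)\to0$ in probability, uniformly in $i$, and hence in $L^1$, because it is bounded in $L^2$. Its conditional mean given $K$ is $nh(i,K)/(n-1)$. This proves the assertion about rows, and columns are treated similarly.

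Condition on $(I,J,K,L)$. Outside an event of probability $O(1/n)$, $\pi$ arises from $\pi^\circ$ by removing the four cells in rows $I,J$ and columns $K,L$, and inserting $(I,K)$, $(J,L)$ and two others. Each removed cell is uniform in its row or column, and each of the last two cells has bounded density with respect to the uniform law on $[n]^2$. Hence

$$T-T^\circ-h(I,K)-h(J,L)\to0$$

in conditional probability, uniformly in the conditioning.

Put $\phi(t):=\mathbb Ee^{\mathrm itT}$ and $\psi:=e^{\mathrm ith}$. Use (2.2), the boundedness of $n\mathbb ED^2$, and the symmetry between $K$ and $L$. Locally uniformly in $t$, this gives

$$\phi'(t)=\mathrm i\tfrac{n-1}4\mathbb E\{D(1-e^{-\mathrm itD})e^{\mathrm itT}\}=\mathrm i\phi(t)\tfrac{n-1}2\mathbb E\{D\psi(I,K)\psi(J,L)\}+o(1).$$

The expression for $D$ vanishes if $I=J$ or $K=L$. At the cost of a factor $1+O(1/n)$, we may therefore take the four indices to be independent. The last expectation then becomes

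$$2\,\mathbb E(h\psi)\,\mathbb E\psi-2\,\mathbb E\{h(I,L)(p(I)-1)(q(L)-1)\},$$

where $p$ and $q$ are the row and column averages of $\psi$, and we have used $h\in\mathcal M$. Both $\sum_i|p(i)-1|^2$ and $\sum_l|q(l)-1|^2$ are at most $t^2\int h^2d\mu$, so the second term is $O(n^{-3/2})$. Also $\mathbb E\psi\to1$. Thus

$$\phi'(t)=\mathrm i\phi(t)\int h(e^{\mathrm ith}-1)\,d\mu+o(1),$$

with a locally bounded coefficient. Integrating, and recalling that $\int h\,d\mu=0$, proves the lemma. ∎

To work without moment assumptions, we use a random pairing, as in Kwan, Sudakov & Tran (2019). Let $(I_p,J_p)$, $1\le p\le\lfloor n/2\rfloor$, be disjoint pairs of indices, chosen uniformly and independently of $\pi$. Write

$$\partial_pX(\pi):=X(\pi)-X(\pi\circ(I_p\,J_p)).$$

**Lemma 4.2:** *If $X$ is a polynomial of degree at most two in $\xi$, and the sequence $X$ is tight, then so is $\sum_p(\partial_pX)^2+\sum_{p<q}(\partial_p\partial_qX)^2$.*

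**Proof:** Obtain $\hat\pi$ from $\pi$ by applying each of the transpositions independently with probability $1/2$. Given $\pi$ and the pairs, $X(\hat\pi)$ is a polynomial of degree at most two in independent signs. Let $v$ be its conditional variance.

The difference of two conditionally independent copies of $X(\hat\pi)$ is tight. Its conditional fourth moment is at most $81(2v)^2$, by the inequality of Bonami (1970). The Paley–Zygmund inequality therefore shows that $v$ is tight. The sum in the statement, evaluated at $\hat\pi$, has conditional mean at most $24v$. Finally, $\hat\pi$ is uniform and independent of the pairs. ∎

**Theorem 4.3:** *Suppose that $N_2(g)$ is bounded and $N_4(g)\to0$. Then $Q:=\langle\xi,\Gamma\xi\rangle-\operatorname{tr}\Gamma$ is infinitesimal. If $T$ is any linear statistic plus a constant, and $X:=T+Q$ is infinitesimal and converges in law to $\nu$, then $\nu$ is infinitely divisible.*

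**Proof:** By (2.4) and Lemma 2.2, $n\mathbb P[|Q-Q'|>\eta]\to0$ for each $\eta>0$. This implies (1.3) for $Q$, because each conditioning event has probability $1/n$. Also $Q$ has mean zero and bounded variance. Hence $T$ is tight and infinitesimal.

We first replace $T$ by a statistic with bounded variance. Let $h$ be its coefficient matrix, and put

$$D(i,j;k,l):=h(i,k)+h(j,l)-h(i,l)-h(j,k),\qquad D:=D(I,J;K,L).$$

For $p\ne q$, the joint law of $\partial_pT$ and $\partial_qT$ is at most a constant multiple of the law of two independent copies of $D$. So, if $0\le\chi\le1$, the sum $N:=\sum_p\chi(\partial_pT)$ satisfies $\mathbb EN^2\le\mathbb EN+C(\mathbb EN)^2$, and hence

$$\mathbb P[N\ge\mathbb EN/2]\ge c\min(1,\mathbb EN).$$

Take $\chi(x)=\min(1,x^2)$ and then $\chi(x)=\mathbf 1\{|x|>M\}$. Lemma 4.2 shows that

$$n\,\mathbb E\min(1,D^2)=O(1),\qquad\lim_{M\to\infty}\limsup_nn\,\mathbb P[|D|>M]=0 .$$

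Fix $0<\eta<1/2$. By averaging, there are a constant $M$ and, for large $n$, indices $j_0,l_0$ such that $h_0(i,k):=D(i,j_0;k,l_0)$ satisfies

$$\int\min(1,h_0^2)\,d\mu=O(1),\qquad\mu\{|h_0|>M\}\le\eta .$$

Now $T$ is $\sum_{x\in\pi}h_0(x)$ plus a constant. Keep this constant, and obtain $\hat T$ by replacing $h_0$ with $\hat h:=\max(-M,\min(M,h_0))$. Then $\mathbb P[\hat T\ne T]\le\eta$, and $\hat T$ has bounded variance. Since $T$ is tight, $\hat T$ also has bounded mean. Moreover,

$$|\hat h(i,K)-\hat h(i,L)|\le|D(i,J;K,L)|+|D(j_0,J;K,L)|,$$

which tends to zero in probability, uniformly in $i$. The same holds for columns, so $\hat T$ is infinitesimal.

Write $\hat T=\mathbb E\hat T+\langle w,\xi\rangle$, and apply Theorem 2.4(ii) to $\hat T+Q$, with $\vartheta\to0$. In the notation of its proof,

$$\|\langle w-w^0,\delta\rangle\|_4\le|y|\,\|\Gamma\delta\|_4=O(\vartheta^{1/2}),$$

so $\langle w^0,\xi\rangle$ is still infinitesimal. Its subsequential limits are infinitely divisible, by Lemma 4.1. The independent Gaussian part is a sum of independent variables of the form $\kappa Z_p^2+\beta Z_p$. It is therefore infinitely divisible, and it is tight after centring.

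Every subsequential limit of $\hat T+Q$ is thus infinitely divisible, and lies within $\eta$ of $\nu$ in total variation. Let $\eta\to0$. ∎

## 5. Limit laws

In the next two lemmas, $W$ is as in (1.1), the sequence $(W-m_n)/s$ is tight and infinitesimal, and $s=s_n$ is bounded away from zero. Given $(I,J,K,L)$, the difference $V-V'$ is constant, and

$$\Delta-\Delta'=2\sum_{h\ne I,J}(\tilde a_{Ih}-\tilde a_{Jh})(\tilde b_{K\pi(h)}-\tilde b_{L\pi(h)})$$

is a linear permutation statistic with bounded, doubly centred coefficients. The conditional variance of $W-W'$ is therefore

$$v:=4R_{IJ}R'_{KL}/(n-3).$$

**Lemma 5.1:** *For each $\eta>0$, both $\max_i\mathbb P[v>\eta s^2\mid I=i]$ and $\max_k\mathbb P[v>\eta s^2\mid K=k]$ tend to zero.*

**Proof:** By Lemma 2.1, the conditional fourth central moment of $W-W'$ is at most $C(v^2+v)$. The Paley–Zygmund inequality, applied to the squared difference of two conditionally independent copies, gives

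$$\mathbb P\big[|W-W'|\ge\sqrt v/2\mid I,J,K,L\big]\ge cv/(1+v).$$

The lemma now follows from (1.3). ∎

Under a general normalization, the variance of $W$ may be dominated by rare events, which have to be removed. Put $\omega(i,k):=d_ie_k/n$. For $x=(i,k)$, $y=(j,l)$ and $\Lambda>0$, define

$$g_\Lambda(x,y):=a_{ij}b_{kl}\mathbf 1\{\omega(x)\le\Lambda,\ \omega(y)\le\Lambda\},\quad W_\Lambda:=\sum_{x,y\in\pi}g_\Lambda(x,y),\quad M_\Lambda:=\iint g_\Lambda\,d\mu\,d\mu .$$

Then

$$\int g_\Lambda(x,y)\,\mu(dy)\le\min(\omega(x),\Lambda),\qquad\mathbb P[W_\Lambda\ne W]\le\mu\{\omega>\Lambda\}.\tag{5.1}$$

**Lemma 5.2:** *Suppose also that both maximum degrees are at most $(1-\alpha)n$, for a fixed $\alpha>0$.*

*(i) For each $\eta>0$, the proportion of cells with $\omega>\eta s^2$ in a row or column tends to zero, uniformly over rows and columns.*

*(ii) If $\Lambda/s\to\infty$ and $\liminf\Lambda/s^2>0$, then $\mu\{\omega>\Lambda\}\to0$.*

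*(iii) The sequence $W/s^2$ is tight, and $M_\Lambda=O(s^2+\Lambda)$.*

**Proof:** By Lemma 3.1(ii), $\mathbb P[v\ge c\,\omega(i,k)\mid I=i,K=k]\ge c$ for some $c>0$. So (i) follows from Lemma 5.1.

For (ii), write

$$W-W'=2(N_{IK}+N_{JL}-N_{IL}-N_{JK}),\qquad N_{jl}:=\sum_{h\ne I,J}a_{jh}b_{l\pi(h)} .$$

Given $(I,J,K,L)$, these counts are hypergeometric, with variances at most their means. Condition on $(I,K)=(i,k)$, where $\omega(i,k)>\Lambda$. Then $d_i$ and $e_k$ exceed $\Lambda$, which tends to infinity, so $N_{IK}$ has mean at least $(1-o(1))\Lambda$. By (i), with probability $1-o(1)$ the indices $J,L$ are such that the means of $N_{IL}$ and $N_{JK}$ are at most $\Lambda/8$. Hence $W-W'\ge\Lambda$ with probability $1-o(1)$, uniformly in $(i,k)$.

Let $N$ count those $p$ for which $\omega(I_p,\pi(I_p))>\Lambda$ and $\partial_pW\ge\Lambda$, and put $z:=\mu\{\omega>\Lambda\}$. Then $\mathbb EN=(\frac12+o(1))z$ and $\mathbb EN^2\le\mathbb EN+Cz^2$, so $\mathbb P[N>0]\ge c\min(1,z)$. On the other hand, $\mathbb P[N>0]\to0$ by Lemma 4.2, since $\Lambda/s\to\infty$. This proves (ii).

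For (iii), put $b^\pi_{ij}:=b_{\pi(i)\pi(j)}$. If the $p$-th and $q$-th pairs are $\{i,i'\}$ and $\{j,j'\}$, then

$$|\partial_p\partial_qW|=2\,|a_{ij}-a_{ij'}-a_{i'j}+a_{i'j'}|\,|b^\pi_{ij}-b^\pi_{ij'}-b^\pi_{i'j}+b^\pi_{i'j'}| .$$

Call a common edge $ij$ of $a$ and $b^\pi$ *good* if $i$ and $j$ lie in different pairs, and neither $ij'$ nor $i'j$ is an edge of either graph. A good edge makes the displayed quantity at least 2, and at most four edges join any two pairs. By Lemma 4.2, the number of good edges divided by $s^2$ is tight.

By the exponential tail bound for hypergeometric variables, with probability tending to 1 every vertex has at least $\alpha^2n/2$ vertices that are adjacent to it in neither $a$ nor $b^\pi$. Given such a $\pi$, each of the $W/2$ common edges is good with probability at least $c$. With conditional probability at least $c/2$, there are then at least $cW/4$ good edges. Hence $W/s^2$ is tight.

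Finally, $W_\Lambda\le W$ and $\mathbb EW_\Lambda\ge M_\Lambda$. By (2.1), (5.1) and Lemmas 2.1 and 2.2, $\operatorname{Var}W_\Lambda\le C(\Lambda+1)M_\Lambda$. If $M_\Lambda$ exceeds a large multiple of $\Lambda+1$, it follows that $\mathbb P[W\ge M_\Lambda/2]\ge1/2$, and so $M_\Lambda=O(s^2)$. ∎

We can now prove the main result.

**Theorem 5.3:** *Let $W_n$ be defined by (1.1) from graphs $G_n,H_n$. Suppose that $s_n\to\infty$, and that $X_n:=(W_n-m_n)/s_n$ is infinitesimal and converges in law to $\nu$. Suppose also that either*

*(A) $m_n=\mathbb EW_n$ and $s_n^2=\operatorname{Var}W_n$, or*

*(B) both maximum degrees are at most $(1-\alpha)n$, for a fixed $\alpha>0$.*

*Then $\nu$ is infinitely divisible. In case (A), $\nu$ has mean 0 and variance at most 1, $\varepsilon\to0$, and (1.5) holds.*

*Conversely, every infinitely divisible law arises under (B), and every such law with mean 0 and variance at most 1 arises under (A). In both cases the maximum degrees can be taken to be $o(n)$.*

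**Proof:** In case (A), we first show that $\rho=o(\sigma^2)$. Always $\rho\le2\bar r\bar r'\le2\sigma^2$, so (3.4) gives $N_4(\tilde g)=O(\sigma)$. Let $i$ maximize $r_i$. By (3.1),

$$\mathbb E(v\mid I=i)\ge8r_i\bar r'/n,\qquad\mathbb E(v^2\mid I=i)\le Cn^{-3}r_i^2\sum_kr_k'^2\le CN_4(\tilde g)^4=O(\sigma^4).$$

Given $I=i$, the variable $v/\sigma^2$ is thus bounded in $L^2$, and it tends to zero in probability by Lemma 5.1. Its mean therefore tends to zero, so $r_i\bar r'/n=o(\sigma^2)$. The same argument applies to $H$, and hence $\varepsilon\to0$.

By (3.2) and (3.4), Theorem 4.3 applies with $g=\tilde g/\sigma$. It shows that $\nu$ is infinitely divisible, and also that $\Delta/\sigma$, and hence $V/\sigma$, is infinitesimal. Theorem 3.2 and Lemma 4.1 now give (1.5). The assertions about moments follow from $\mathbb EX_n=0$ and $\mathbb EX_n^2=1$.

In case (B), Lemma 5.2(ii) applies with $\Lambda=\eta s^2$ for every fixed $\eta>0$. So we can choose $\Lambda=o(s^2)$ with $\mu\{\omega>\Lambda\}\to0$. By (5.1), the sequence $(W_\Lambda-m_n)/s$ converges to $\nu$. It is also infinitesimal, because $\pi$ and $\pi'$ remain uniform under either conditioning in (1.3). By Lemma 5.2(iii),

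$$N_2(g_\Lambda/s)^2=M_\Lambda/s^2=O(1),\qquad N_4(g_\Lambda/s)^4\le(1+\Lambda)M_\Lambda/s^4\to0 .$$

In view of (2.1), Theorem 4.3 applies again.

For the converse, write $\nu=\lim_j\nu_j^{*j}$, where the $\nu_j$ have finite support and converge to the point mass at zero. If $\nu$ has mean 0 and variance at most 1, we can arrange that $\nu_j$ has mean 0 and variance $1/j$, supplying any missing variance by two very distant atoms of very small mass.

Fix $j$. For each atom $x$ of $\nu_j$, let $G$ contain a separate block of $(\nu_j\{x\}+o(1))n$ vertices, carrying a regular graph of degree $n^{0.9}+xn^{0.8}+O(1)$. These blocks partition $[n]$, and $x_i$ denotes the atom attached to vertex $i$. Let $H$ be the complete bipartite graph between $[j]$ and $\lfloor n^{0.9}\rfloor$ other vertices.

Given the preimages of $1,\dots,j$, the number of common edges at such a preimage $i$ is hypergeometric, with mean $n^{0.8}+x_in^{0.7}+O(1)$ and variance $O(n^{0.8})$. Hence

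$$\frac{W-2jn^{0.8}}{2n^{0.7}}-\sum_{k\le j}x_{\pi^{-1}(k)}\to0\quad\text{in }L^2 .$$

The sum converges to $\nu_j^{*j}$, together with its moments. Under either conditioning in (1.3), apart from an event of probability $O(j/n)$, the transposition either leaves the sum unchanged or replaces one term by a new one, the laws of both terms tending to $\nu_j$. Letting $j\to\infty$ sufficiently slowly gives an infinitesimal sequence with limit $\nu$. ∎

**Remark:** When $\sigma\to\infty$, condition (1.3) for $(W-\mathbb EW)/\sigma$ can be checked from the graphs. It holds if and only if $\varepsilon\to0$ and the row and column averages of $|f|/\sigma$ tend to zero uniformly. Necessity follows from the proof above and Lemma 4.1. For sufficiency, $\Delta/\sigma$ is infinitesimal by Theorem 4.3, and the conditional mean of $|V-V'|$ is at most four times the largest of the averages of $|f|$.

It remains to consider bounded scales, for which we quote two facts about graphexes.

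The first follows from the compactness and convergence theorems of Borgs *et al.* (2019). Let $p_n$ be symmetric $[0,1]$-valued kernels on $\sigma$-finite measure spaces. Suppose that, for each $\eta>0$, there are $\Lambda$ and $M$ such that, for all $n$, the set $\{x:\int p_n(x,\cdot)>\Lambda\}$ has measure at most $\eta$, and $p_n$ has integral at most $M$ once this set is deleted. Then the edge counts of the corresponding Poisson random graphs converge in law, along a subsequence, to a graphex count.

The second follows from the consistency theorem of Veitch & Roy (2019). Every graphex count is a limit in law of the numbers of edges that remain in suitable finite graphs $F_j$, when each vertex is kept independently with probability $q_j$, where $q_j\to0$.

**Theorem 5.4:** *Among pairs of graphs with maximum degrees $o(n)$, the limit laws of infinitesimal sequences $(W_n-m_n)/s_n$, with arbitrary $m_n$ and $s_n>0$, are exactly the infinitely divisible laws and the laws of $(N-m)/s$, where $N$ is a graphex count, $m\in\mathbb R$ and $s>0$.*

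**Proof:** If $s_n\to\infty$ along a subsequence, Theorem 5.3 applies. If $s_n\to0$ along a subsequence, the limit is degenerate, since $W$ is integer valued. So suppose that $s_n$ converges in $(0,\infty)$. By Lemma 5.2, $W$ is tight, $M_\Lambda$ is bounded for each fixed $\Lambda$, and

$$\lim_{\Lambda\to\infty}\limsup_n\mu\{\omega>\Lambda\}=0.\tag{5.2}$$

In particular, $m_n$ is bounded.

Define $W^\dagger$ and $W_\Lambda^\dagger$ by replacing the cells of $\pi$ with a Poisson process of intensity $\mu$. By the first quoted fact, applied to the kernels $a_{ij}b_{kl}$, a subsequence of $W^\dagger/2$ converges to a graphex count. The probability bound in (5.1) holds for the Poisson process too. By (5.2), it is therefore enough to show that, for fixed $\Lambda$, the variables $W_\Lambda$ and $W_\Lambda^\dagger$ have the same limit along any subsequence on which both converge.

Expand the $r$-th powers, grouping terms by the pattern of coincidences among the $2r$ endpoints. Each pattern defines a multigraph with $v\le2r$ vertices, none isolated. Its contribution to $\mathbb E(W^\dagger_\Lambda)^r$ is $\int\prod g_\Lambda\,d\mu^v$, the product being over its edges. Its contribution to $\mathbb EW_\Lambda^r$ is the same integral, restricted to cells of which no two clash, and multiplied by $n^v(n-v)!/n!=1+o(1)$.

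Keep only the factors belonging to a rooted spanning forest, and integrate inwards from the leaves. In each component, the root and one chosen child contribute at most $M_\Lambda$, and each other vertex contributes at most $\Lambda$. Thus the integral is at most $C^r$, where $C$ depends on $\Lambda$.

Now require two specified vertices $x$ and $x'$ to lie in the same row. If they are in different components, make $x'$ a root. The factor $M_\Lambda$ is then replaced by the integral of $\min(\omega,\Lambda)$ over one row, which is $o(1)$ by Lemma 5.2(i). If they are in the same component, make $x$ the root. Should $x'$ be a child of $x$, the integrand vanishes. Otherwise, the factor $\Lambda$ for $x'$ is replaced by $\max_ke_k/n=o(1)$. Columns are handled in the same way, so clashes contribute $o(1)$.

The two limits therefore have the same moments, the $r$-th being at most $(Cr)^{2r}$. Carleman's criterion for laws on $[0,\infty)$ shows that they coincide.

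Conversely, infinitely divisible laws were obtained in Theorem 5.3. For a graphex count, take $F_j$ and $q_j$ from the second quoted fact. Let $G$ be $F_j$ and let $H$ be a clique on $\lfloor q_jn\rfloor$ vertices, both padded with isolated vertices. If $j\to\infty$ slowly, $W/2$ has the required limit. A transposition changes $W$ only if one of $I,J$ lies in $F_j$ and one of $K,L$ lies in the clique, so (1.3) holds. ∎

**Example:** We show that Theorem 5.3 can fail when neither (A) nor (B) holds. Fix $u,\lambda>0$, and let $m\to\infty$ slowly with $n$.

Partition the vertices of $G$ into $S,T,A,A'$, with $|S|=m$, $|T|=m+\lfloor u\sqrt{2m}\rfloor$ and $|A|=\lfloor\lambda n/m\rfloor$. Join $S$ completely to $A'$, and $T$ completely to $A$. Partition the vertices of $H$ into $B,B',U,U'$, with $|B|=|B'|=m$ and with $|U|,|U'|$ differing by at most 1. Join $B$ completely to $U$, and $B'$ completely to $U'$.

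Put $N:=|\pi(A)\cap B|$, $N':=|\pi(A)\cap B'|$ and $\zeta:=|\pi(T)\cap U|-|\pi(S)\cap U|$. With probability tending to 1, $\pi$ maps $S\cup T$ into $U\cup U'$, and then

$$W/2=m^2+N\zeta+N'(|T|-|S|-\zeta).$$

Hence $(W-2m^2)/\sqrt{2m}$ converges in law to $u(N+N')+(N-N')Z$, where now $N,N',Z$ are independent, $N$ and $N'$ are Poisson with mean $\lambda$, and $Z$ is standard normal. The sequence is infinitesimal: under either conditioning in (1.3), with probability tending to 1, the transposition leaves $N$ and $N'$ unchanged and alters $\zeta$ by at most 2.

For small $\lambda$, the limit law has a convolution logarithm that converges in total variation. Away from the origin, this signed measure is

$$2\lambda\,\mathcal N(u,1)+\lambda^2\{\delta_{2u}+\mathcal N(2u,4)-2\,\mathcal N(2u,2)\}+O(\lambda^3),$$

uniformly in $u$, where $\mathcal N$ denotes a normal law and $\delta_{2u}$ a point mass. If $\lambda$ is chosen small and then $u$ large, it gives negative mass to the interval $(2u,2u+1)$. The Lévy–Khintchine representation is unique even among signed measures, so the limit is not infinitely divisible.

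## References

1. A. D. Barbour & L. H. Y. Chen (2005) The permutation distribution of matrix correlation statistics. In: *Stein's method and applications*, 223–245. Singapore University Press.
2. A. D. Barbour & G. K. Eagleson (1983) Poisson approximation for some statistics based on exchangeable trials. *Adv. Appl. Probab.* **15**, 585–600.
3. A. D. Barbour & G. K. Eagleson (1986) Random association of symmetric arrays. *Stoch. Analysis Applics* **4**, 239–281.
4. D. E. Barton & F. N. David (1966) The random intersection of two graphs. In: *Research papers in statistics*, 445–459. Wiley, New York.
5. B. B. Bhattacharya, S. Das, S. Mukherjee & S. Mukherjee (2022) Asymptotic distribution of random quadratic forms. arXiv:2203.02850.
6. B. B. Bhattacharya, S. Mukherjee & S. Mukherjee (2021) Asymptotic distribution of Bernoulli quadratic forms. *Ann. Appl. Probab.* **31**, 1548–1597.
7. E. Bolthausen (1984) An estimate of the remainder in a combinatorial central limit theorem. *Z. Wahrsch. verw. Geb.* **66**, 379–386.
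8. A. Bonami (1970) Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Ann. Inst. Fourier* **20**, 335–402.
9. C. Borgs, J. T. Chayes, H. Cohn & L. M. Lovász (2019) Identifiability for graphexes and the weak kernel metric. In: *Building bridges II*. Springer, Berlin. arXiv:1804.03277.
10. H. E. Daniels (1944) The relation between measures of correlation in the universe of sample permutations. *Biometrika* **33**, 129–135.
11. P. Diaconis & M. Shahshahani (1981) Generating a random permutation with random transpositions. *Z. Wahrsch. verw. Geb.* **57**, 159–179.
12. J. H. Friedman & L. C. Rafsky (1983) Graph theoretic measures of multivariate association and prediction. *Ann. Statist.* **11**, 377–391.
13. F. Götze & A. N. Tikhomirov (1999) Asymptotic distribution of quadratic forms. *Ann. Probab.* **27**, 1072–1098.
14. R. Herry, D. Malicet & G. Poly (2024) Limit distributions for polynomials with independent and identically distributed entries. arXiv:2412.06749.
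15. G. Knox (1964) Epidemiology of childhood leukaemia in Northumberland and Durham. *Brit. J. Prev. Soc. Med.* **18**, 17–24.
16. V. F. Kolchin & V. P. Chistyakov (1973) On a combinatorial limit theorem. *Theory Probab. Appl.* **18**, 728–739.
17. M. Kwan, B. Sudakov & T. Tran (2019) Anticoncentration for subgraph statistics. *J. London Math. Soc.* **99**, 757–777.
18. S. Liu, Q.-M. Shao & J. Xu (2026) Cramér-type moderate deviation for double index permutation statistics. arXiv:2603.25459.
19. N. Mantel (1967) The detection of disease clustering and a generalized regression approach. *Cancer Res.* **27**, 209–220.
20. H. Shi, M. Drton & F. Han (2022) Distribution-free consistent independence tests via center-outward ranks and signs. *J. Amer. Statist. Assoc.* **117**, 395–410.
21. A. N. Tikhomirov (1980) On the convergence rate in the central limit theorem for weakly dependent random variables. *Theory Probab. Appl.* **25**, 790–809.
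22. V. Veitch & D. M. Roy (2019) Sampling and estimation for (sparse) exchangeable graphs. *Ann. Statist.* **47**, 3274–3299.
23. L. Zhao, Z. Bai, C.-C. Chao & W.-Q. Liang (1997) Error bound in a central limit theorem of double-indexed permutation statistics. *Ann. Statist.* **25**, 2210–2227.
24. M. Zou, J. Xu, P. Ding & F. Han (2026) Decoupling and randomization for double-indexed permutation statistics. arXiv:2601.20018.
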